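\documentclass[10pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\pa}{\partial}
\newcommand{\td}{\,\textup{d}}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Structure-preserving discretization of port-Hamiltonian descriptor systems and the Morse--Bott condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For quadratic Hamiltonians, Gauss--Legendre collocation satisfies an exact discrete power balance for every port-Hamiltonian descriptor system.
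We determine all smooth time-independent Hamiltonians for which such a discretization is possible.
We consider schemes that impose the unmodified system equations at finitely many stages.
The rule producing the stages and the new state may be nonlinear, and may depend on the Hamiltonian in any way.
A smooth scheme with an exact power balance for all systems with a given Hamiltonian exists if and only if the Hamiltonian is a Morse--Bott function, and then $s$ stages give classical order $2s$.
For every other Hamiltonian there is an order barrier: each continuously differentiable scheme of order at least two has arbitrarily small closed trajectories that deliver net energy, so it is not passive for any storage function.
The barrier extends to multistep schemes with strictly stable memory, such as BDF2.
If the Hessian is nonzero at every critical point, the Morse--Bott condition is even necessary for a smooth scheme to conserve the energy of all closed lossless systems.
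\end{abstract}

\section{Introduction}

Port-Hamiltonian descriptor systems (pHDAEs), in the form introduced by Mehrmann and Morandin \cite{MM19}, allow an arbitrary Hamiltonian, a singular and state-dependent leading matrix, and different numbers of equations and unknowns.
Extending work of Kotyczka and Lef\`evre \cite{KL18}, it is shown in \cite{MM19} that Gauss--Legendre collocation has an exact discrete power balance on this whole class, provided that the Hamiltonian is quadratic.
This is a strong form of structure preservation.
Every stage satisfies the original equations, so the Dirac structure, the constitutive laws and the algebraic constraints hold there without modification, and discretization commutes with interconnection.
It is natural to ask for which Hamiltonians, and by which methods, the same can be achieved.

Most later work on non-quadratic Hamiltonians changes the equations that are imposed.
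Discrete gradient methods \cite{Gon96,CH17,Sch23,KMS25} and Petrov--Galerkin methods \cite{EHS21,Mor24,GKT25} replace the efforts by corrected or averaged ones, and auxiliary variable methods \cite{SBS26} carry an additional energy variable.
The known negative results concern a fixed method of classical type.
Runge--Kutta methods can preserve quadratic invariants \cite{Coo87}, but not all cubic ones \cite{CIZ97}; see also \cite{IZ00}.
No B-series method reproduces the balance law of every cubic observable \cite{MS21}, and no Runge--Kutta method has an exact energy balance for every Hamiltonian \cite[Proposition III.6]{CH17}.
These results leave open what a nonlinear method, designed for one given Hamiltonian, can do.

In this paper we answer this question for smooth time-independent Hamiltonians, and for schemes whose finitely many stages depend differentiably on the data (Definition~\ref{def:scheme}).
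The answer is a dichotomy.
If the Hamiltonian is a Morse--Bott function, the result of \cite{MM19} holds in full, with the same number of stages and the same classical order.
This case contains all Morse functions, and also those that are extended trivially to algebraic variables.
If the Hamiltonian is not Morse--Bott, no smooth scheme has an exact power balance.
Moreover, no $\mc C^1$ scheme of order two or higher is passive, even if one accepts numerical dissipation, a modified storage function and arbitrarily small steps.
One degenerate critical point suffices, including one at which the Hamiltonian is flat.
The positive half says that quadratic energy is only needed in local coordinates, and the negative half says that nothing less will do.

The negative half is the main contribution.
The positive half combines a parametrized version of the Morse--Bott lemma \cite{BH04} with Runge--Kutta steps in local charts \cite[Chapter IV]{HLW06}.
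Changes of variables that make particular energies quadratic were used before in \cite{LHF15,JM15}.
The proof of the order barrier uses a rescaling argument in the spirit of Zalcman \cite{Zal75}, and ends with a lemma related to the theorem of Langer and Maz'ya \cite{LM99} that differential operators of order above two do not generate $L^p$ contractions for $p\neq2$; we prove the version that we need.
Obstructions to chain rules for linear difference operators of high order appear in \cite{Ran19}.

The paper is organized as follows.
Section~\ref{sec:setting} defines the schemes and states the characterization.
Section~\ref{sec:positive} constructs the schemes for Morse--Bott Hamiltonians.
Section~\ref{sec:negative} proves the impossibility results, and Section~\ref{sec:examples} applies both halves to a nonlinear circuit.

\section{Port-Hamiltonian descriptor systems}\label{sec:setting}

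\subsection{Formulation}

Let $\mc X\subseteq\R^n$ be open and let $\cH:\mc X\to\R$ be smooth, which always means $\mc C^\infty$.
Following \cite{MM19}, a \emph{pHDAE with Hamiltonian $\cH$} is a system
\begin{equation}\label{eq:ph}
 \bmat{E\dot x+r\\-y}=(\Gamma-W)\bmat{z\\u},
\end{equation}
with input $u$ and output $y$, whose coefficients are continuous functions of $(t,x)$ with
\[
 \Gamma=-\Gamma^T,\qquad W=W^T\geq0,\qquad E^Tz=\nabla\cH,\qquad z^Tr=0 .
\]
The matrix $E$ may be singular or rectangular.
Multiplying \eqref{eq:ph} by $[z^T\;u^T]$, we see that all values $(t,x,\dot x,u,y)$ that satisfy it also satisfy the power balance
\begin{equation}\label{eq:pbe}
 \nabla\cH(x)^T\dot x=y^Tu-\bmat{z\\u}^TW\bmat{z\\u}.
\end{equation}

\subsection{Schemes and their properties}

\begin{definition}[scheme]\label{def:scheme}
A \emph{scheme with $s$ stages} consists of real weights $\beta_1,\dots,\beta_s$ with sum one and of $\mc C^1$ maps $X_1,\dots,X_s,X_f:\mc U\to\mc X$, defined on an open neighborhood $\mc U$ of $\mc X\times\{0\}$ in $\mc X\times(\R^n)^s$, such that
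\[
 X_i(x,0)=X_f(x,0)=x,\qquad \pa_{k_i}X_f(x,0)=\beta_iI .
\]
It is \emph{smooth} if these maps are smooth.
A step of size $h$ from $x_0$ is a solution of
\[
 k=(h\dot x_1,\dots,h\dot x_s),\qquad x_i=X_i(x_0,k),\qquad x_f=X_f(x_0,k)
\]
such that $(t_i,x_i,\dot x_i,u_i,y_i)$ satisfies \eqref{eq:ph} for each $i$, at given stage times $t_i$.
\end{definition}

Runge--Kutta methods are the case $X_i=x+\sum_j\alpha_{ij}k_j$, $X_f=x+\sum_j\beta_jk_j$.
The definition also contains partitioned methods with common weights, methods based on local coordinates or retractions, and methods with smooth nonlinear corrections.
The maps may be built from $\cH$ in any way, and the weights may be zero or negative.

The \emph{work} of a step is
\[
 \sigma(x,k):=\sum_{i=1}^s\beta_i\nabla\cH\big(X_i(x,k)\big)^Tk_i .
\]

\begin{definition}
A scheme is
\begin{itemize}
\item \emph{exact} if $\cH(X_f(x,k))-\cH(x)=\sigma(x,k)$ on $\mc U$;
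\item \emph{passive} if some function $V:\mc X\to\R$ satisfies $V(X_f(x,k))-V(x)\leq\sigma(x,k)$ on $\mc U$;
\item \emph{conservative} if $\cH(X_f(x,k))=\cH(x)$ whenever $k_i=J_i\nabla\cH(X_i(x,k))$ for some skew-symmetric matrices $J_1,\dots,J_s$.
\end{itemize}
\end{definition}

An exact scheme is passive and conservative.
By \eqref{eq:pbe}, it satisfies the discrete power balance of \cite{MM19},
\begin{equation}\label{eq:dpbe}
 \cH(x_f)-\cH(x_0)=h\sum_{i=1}^s\beta_i\left(y_i^Tu_i-\bmat{z_i\\u_i}^TW_i\bmat{z_i\\u_i}\right),
\end{equation}
for every pHDAE with Hamiltonian $\cH$, where $z_i,W_i$ are the values at $(t_i,x_i)$.
Conversely, for the storage element
\begin{equation}\label{eq:storage}
 \dot x=u,\qquad y=\nabla\cH(x),
\end{equation}
every $k$ occurs for some discrete inputs $u_i$, and $\sigma=h\sum_i\beta_iy_i^Tu_i$.
So exactness is equivalent to \eqref{eq:dpbe} for all pHDAEs with Hamiltonian $\cH$, and passivity is equivalent to a discrete dissipation inequality for \eqref{eq:storage}.
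If the stage times are distinct, a scheme is conservative precisely when it conserves $\cH$ for all closed lossless systems $\dot x=J(t)\nabla\cH(x)$.

\subsubsection{Order}
A scheme has \emph{order} $p$ if its local error is $\mc O(h^{p+1})$ for every smooth equation $\dot x=f(x)$.
Order two implies
\begin{equation}\label{eq:order2}
 \sum_{i,l}\beta_i\,\pa_{k_l}X_i(x,0)=\tfrac12I .
\end{equation}
To see this, start at $x$ and compare the vector fields $f(\xi)=v$ and $f(\xi)=v+\xi-x$.
Their increments $k_i$ differ by $h^2\sum_l\pa_{k_l}X_i(x,0)v+o(h^2)$.
As $X_f$ is $\mc C^1$, the two results differ by $h^2\sum_{i,l}\beta_i\pa_{k_l}X_i(x,0)v+o(h^2)$, while the exact solutions differ by $\frac12h^2v+\mc O(h^3)$.

\subsubsection{Variable transformations}
Let $\psi$ be a smooth local diffeomorphism, and put $\tilde x=\psi(x)$ and $\tilde k_i=D\psi(X_i(x,k))k_i$.
Near $k=0$ this is an invertible change of the variables $(x,k)$, as regular as the scheme.
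In the new variables, $\psi\circ X_i$ and $\psi\circ X_f$ form a scheme with the same weights.
The work, the three properties above and condition \eqref{eq:order2} are unchanged.
We may therefore choose local coordinates freely.

\subsubsection{Interconnection}
Two schemes with the same weights, for $\cH_1(x^{(1)})$ and $\cH_2(x^{(2)})$, act side by side as a scheme for $\cH_1+\cH_2$.
The works add, so this product is exact if both factors are.
Since any interconnection relation is simply imposed at each stage, it makes no difference whether one interconnects before or after discretizing.

\subsection{The characterization}

\begin{definition}
The function $\cH$ is \emph{Morse--Bott at} a critical point $x^*$ if, near $x^*$, its critical set is a smooth submanifold whose tangent space at each point is the kernel of $\nabla^2\cH$.
It is \emph{Morse--Bott} if this holds at all critical points.
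\end{definition}

We will use the splitting lemma \cite{GM69}: near any critical point $x^*$ there are smooth coordinates $(\eta,w)\in\R^{n-d}\times\R^d$, centered at $x^*$, in which
\begin{equation}\label{eq:split}
 \cH=\cH(x^*)+\tfrac12\eta^TQ\eta+g(w),\qquad Q=\operatorname{diag}(\pm1),\qquad g(w)=\mc O(|w|^3).
\end{equation}
If $g$ vanishes near $0$, then $\cH$ is Morse--Bott at $x^*$.

\begin{theorem}\label{thm:main}
For a smooth function $\cH:\mc X\to\R$ the following are equivalent.
\begin{enumerate}
\item[(a)] $\cH$ is Morse--Bott.
\item[(b)] For every $s\geq1$ there is a smooth exact scheme with $s$ stages, positive weights and order $2s$.
\item[(c)] There is a smooth exact scheme.
\item[(d)] There is a passive scheme of order two.
\end{enumerate}
If $\nabla^2\cH$ is not the zero matrix at any critical point, these are also equivalent to the following.
\begin{enumerate}
\item[(e)] There is a smooth conservative scheme.
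\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:positive} below gives (a)$\Rightarrow$(b), and (b) implies (c), (d) and (e).
Theorem~\ref{thm:barrier} gives (d)$\Rightarrow$(a), and Theorem~\ref{thm:cons} gives (e)$\Rightarrow$(a).
Assume (c).
The Runge--Kutta method with the same weights and $\alpha_{ij}=\beta_j/2$ is exact for $\theta^2/2$ on $\R$.
The product scheme is then smooth and conservative for $\cH(x)+\theta^2/2$, whose Hessian is never zero.
By Theorem~\ref{thm:cons} this function is Morse--Bott, and hence so is $\cH$.
\end{proof}

\section{Time discretization for Morse--Bott Hamiltonians}\label{sec:positive}

\subsection{Quadratic charts}

We need charts in which $\cH$ is quadratic and which depend smoothly on their center, also when the center crosses the critical set.

\begin{lemma}\label{lem:charts}
Let $\cH$ be Morse--Bott.
There are a smooth symmetric matrix function $Q(x)$ and a smooth map $\varphi(x,\xi)$, defined near $\mc X\times\{0\}$, with $\varphi(x,0)=x$, $\pa_\xi\varphi(x,0)=I$ and
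\begin{equation}\label{eq:chart}
 \cH(\varphi(x,\xi))=\cH(x)+\nabla\cH(x)^T\xi+\tfrac12\xi^TQ(x)\xi .
\end{equation}
If $\nabla^2\cH\geq0$ at all critical points, one can take $Q\geq0$.
\end{lemma}
\begin{proof}
Let $C$ be the critical set and $\mc T$ a tubular neighborhood of $C$, with normal projection $\pi:\mc T\to C$.
Put $\nu(x)=x-\pi(x)$, and let $\Pi(x)$ be the orthogonal projector onto the normal space at $\pi(x)$.
By Taylor's formula,
\[
 \cH=\cH\circ\pi+\tfrac12\nu^TM\nu,\qquad
 M:=I-\Pi+2\int_0^1(1-t)\,\Pi\,\nabla^2\cH(\pi+t\nu)\,\Pi\td t .
\]
The function $\cH\circ\pi$ is locally constant.
The matrix $M$ is symmetric, commutes with $\Pi$ and is invertible on $C$.
We shrink $\mc T$ so that $M$ is invertible on $\mc T$, and positive definite under the additional assumption.

For $x'$ close to $x\in\mc T$, define
\[
 U=\Pi(x')\Pi(x)+(I-\Pi(x'))(I-\Pi(x)),\qquad
 S=\big(M(x)^{-1}U^TM(x')U\big)^{1/2},
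\]
where the root is given by the binomial series at $I$.
We have $U\Pi(x)=\Pi(x')U$, so $S$ commutes with $\Pi(x)$.
Since $M(x)S$ is symmetric, $S^TM(x)S=M(x)S^2=U^TM(x')U$.
Therefore
\[
 \psi(x,x'):=SU^{-1}\nu(x')+(I-\Pi(x))(x'-x)
\]
satisfies $\cH(x')=\cH(\pi(x))+\frac12\psi^T(\Pi M\Pi)(x)\,\psi$.
The matrix $L(x):=\pa_{x'}\psi(x,x)$ equals $I$ on $C$, so it is invertible after shrinking $\mc T$.
Let $\varphi_0(x,\cdot)$ be the local inverse of $x'\mapsto L(x)^{-1}(\psi(x,x')-\psi(x,x))$.
Then $\varphi_0$ has the required properties for $x\in\mc T$, with $Q_0=L^T\Pi M\Pi L$.

Choose a smooth $\chi:\mc X\to[0,1]$ that is supported in $\mc T$ and equals one near $C$.
Put $Q=\chi Q_0$ and $\varphi_1=\chi(x)\varphi_0+(1-\chi(x))(x+\xi)$.
For $x\notin C$ and small $\xi$, the implicit function theorem gives a unique small scalar $\lambda(x,\xi)$ such that $\varphi:=\varphi_1+\lambda\nabla\cH(x)$ satisfies \eqref{eq:chart}.
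It is smooth and $\mc O(|\xi|^2)$, and it vanishes where $\chi=1$.
Hence $\varphi$ extends smoothly across $C$ by $\varphi_0$.
\end{proof}

\subsection{Runge--Kutta methods in quadratic charts}

Given a Butcher tableau $(\alpha_{ij},\beta_i)$, we take one Runge--Kutta step in the chart centered at the current state.
That is, we define $v_1,\dots,v_s$ as functions of $(x,k)$ by
\begin{equation}\label{eq:method1}
 \pa_\xi\varphi(x,\xi_i)\,v_i=k_i,\qquad \xi_i=\sum_j\alpha_{ij}v_j,
\end{equation}
and set
\begin{equation}\label{eq:method2}
 X_i=\varphi(x,\xi_i),\qquad X_f=\varphi\Big(x,\sum_j\beta_jv_j\Big).
\end{equation}

\begin{theorem}\label{thm:positive}
Let $\cH$ be Morse--Bott and let the tableau have order $p\geq1$.
Then \eqref{eq:method1}--\eqref{eq:method2} is a smooth scheme of order $p$, and
\begin{equation}\label{eq:defect}
 \cH(X_f)-\cH(x)=\sigma(x,k)-\frac12\sum_{i,j}(\beta_i\alpha_{ij}+\beta_j\alpha_{ji}-\beta_i\beta_j)\,v_i^TQ(x)v_j .
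\end{equation}
The Gauss--Legendre tableau gives an exact scheme of order $2s$.
If $\nabla^2\cH\geq0$ at all critical points, every algebraically stable tableau gives a passive scheme with $V=\cH$.
\end{theorem}
\begin{proof}
By the implicit function theorem, the $v_i$ are smooth near $k=0$ and $v_i=k_i+\mc O(|k|^2)$.
So we have a scheme.
A step is the Runge--Kutta step from $\xi=0$ for the system transformed by $\varphi(x_0,\cdot)$, which gives the order.
Differentiating \eqref{eq:chart} in $\xi$ yields $\nabla\cH(X_i)^Tk_i=(\nabla\cH(x)+Q(x)\xi_i)^Tv_i$.
Subtracting the weighted sum of these identities from \eqref{eq:chart} at $\xi=\sum_j\beta_jv_j$ gives \eqref{eq:defect}; this is the classical computation of \cite{BB79,Coo87}.
The matrix $(\beta_i\alpha_{ij}+\beta_j\alpha_{ji}-\beta_i\beta_j)$ is zero for Gauss--Legendre methods, whose weights are positive, and is positive semidefinite for algebraically stable methods.
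\end{proof}

No assumption on the index, shape or rank of \eqref{eq:ph} is needed for \eqref{eq:dpbe}: it holds for every solution of the stage equations.
Solvability and convergence do depend on the index, and the classical theory carries over.

\begin{corollary}\label{cor:conv}
Suppose that, after inserting the input, the pHDAE reads $\dot a=f(t,a,b)$, $0=c(t,a,b)$ with $f,c$ smooth, and that $\cH=\cH(a)$ is Morse--Bott.
Use the charts of Lemma~\ref{lem:charts} for $a$ and linear coordinates for $b$, and consider a solution on a compact time interval.
\begin{enumerate}
\item If $\pa_bc$ is invertible (index one), the Gauss--Legendre scheme converges with order $2s$ in $a$.
\item If $\pa_bc=0$ and $\pa_ac\,\pa_bf$ is invertible (index two), the Radau IIA scheme converges with order $2s-1$ in $a$ and satisfies the constraint at all grid points.
\end{enumerate}
\end{corollary}
\begin{proof}
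The transformed system has the same form and depends smoothly on the center of the chart.
From a consistent value of $a$, the stage equations thus have a solution near the consistent state for small $h$, and the local error in $a$ is $\mc O(h^{2s+1})$, respectively $\mc O(h^{2s})$, locally uniformly \cite[Sections VI.1 and VII.4]{HW96}.
The new value of $a$ is again consistent, in the second case because $X_f=X_s$.
Transporting the local errors by the exact flow, which is Lipschitz on consistent values, gives the global bounds.
\end{proof}

\section{Degenerate critical points}\label{sec:negative}

\subsection{The order barrier}

A \emph{cycle} is a finite sequence $(x^j,k^j)\in\mc U$, $0\leq j<N$, with $x^{j+1}=X_f(x^j,k^j)$ and $x^N=x^0$.
Its work is $\sum_j\sigma(x^j,k^j)$.
If the work is negative, the discretized element \eqref{eq:storage} returns to its initial state after delivering energy through its port.
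A passive scheme has no such cycle.

\begin{theorem}[order barrier]\label{thm:barrier}
Let the smooth function $\cH$ fail to be Morse--Bott at a critical point $x^*$.
For every scheme that satisfies \eqref{eq:order2} at $x^*$, every neighborhood of $(x^*,0)$ contains a cycle of negative work.
\end{theorem}

We argue by contradiction, and assume in Lemmas~\ref{lem:lift}--\ref{lem:slow} that some neighborhood contains no such cycle.
We will remove the nondegenerate variables, rescale the scheme to a linear one, and test it on slowly varying cycles.

Take the coordinates \eqref{eq:split}.
Then $d\geq1$, and $\nabla g$ does not vanish identically on any neighborhood of $0$.
Number the stages so that $\beta_1\neq0$.
Let $A_{il}\in\R^{d,d}$ be the $(w,w)$ block of $\pa_{k_l}X_i(0,0)$, so that $\sum_{i,l}\beta_iA_{il}=\frac12I$.

A \emph{linear cycle} of length $N$ is a tuple $c=(\xi^0,(\kappa_i^j))$ of vectors in $\R^d$, with $1\leq i\leq s$, $0\leq j<N$ and $\sum_{i,j}\beta_i\kappa_i^j=0$.
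Linear cycles of length $N$ form a vector space $Z_N$.
We put
\[
 \xi^{j+1}=\xi^j+\sum_i\beta_i\kappa_i^j,\qquad
 \Xi_i^j(c)=\xi^j+\sum_lA_{il}\kappa_l^j,\qquad
 \sigma_G(c)=\sum_{i,j}\beta_i\nabla G\big(\Xi_i^j(c)\big)^T\kappa_i^j
\]
for smooth $G:\R^d\to\R$.
We write $\bar a$ for the constant cycle with $\xi^0=a$ and $\kappa=0$.

\begin{lemma}\label{lem:lift}
For every $N$ there are $\mc C^1$ maps $P_i^j,K_i^j$ from a neighborhood of $0\in Z_N$ to $\R^d$ such that
\begin{equation}\label{eq:lift}
 \sum_{i,j}\beta_i\nabla g\big(P_i^j(c)\big)^TK_i^j(c)\geq0,
\end{equation}
and
\begin{enumerate}
\item $P_i^j(\bar a)=a$, $K_i^j(\bar a)=0$, $DP_i^j(0)c=\Xi_i^j(c)$ and $DK_i^j(0)c=\kappa_i^j$;
\item $P_1^0=\Xi_1^0$, and $K_i^j(c)=\kappa_i^j$ for $(i,j)\neq(1,0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Run the scheme from $x^0$ with $k_i^j=(0,\kappa_i^j)$, except that $k_1^0=(0,\kappa_1^0)+\delta$.
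We determine $\delta,x^0\in\R^n$ from
\[
 x^N-x^0=0,\qquad X_1(x^0,k^0)=\big(0,\Xi_1^0(c)\big).
\]
The linearizations at the origin are $\beta_1\delta=0$ and $x^0+\sum_l\pa_{k_l}X_1(0,0)k_l^0=(0,\Xi_1^0(c))$.
They have a unique solution, in which $\delta=0$ and the $w$-component of $x^0$ is $\xi^0$.
The implicit function theorem therefore gives a cycle that is a $\mc C^1$ function of $c$.
For $c=\bar a$ it rests at $(0,a)$.
Let $P_i^j$ and $K_i^j$ be the $w$-components of its stages and increments.
Properties 1 and 2 follow.
The term $\frac12\eta^TQ\eta$ contributes nothing to the work, because $k_1^0$ is the only increment with an $\eta$-component, and the corresponding stage has $\eta=0$.
So the work is the left-hand side of \eqref{eq:lift}.
\end{proof}

\begin{lemma}\label{lem:blow}
There is a smooth nonconstant $G:\R^d\to\R$ with $\sigma_G\geq0$ on all linear cycles, which either is a homogeneous polynomial of degree at least three, or satisfies $|\nabla G(\xi)|\leq Ce^{\omega^T\xi}$ for a unit vector $\omega$ and a constant $C$.
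\end{lemma}
\begin{proof}
For sequences $a_\nu\to0$, $0<\rho_\nu\to0$ and $\mu_\nu>0$, to be chosen, define
\[
 G_\nu(\xi)=\frac{g(a_\nu+\rho_\nu\xi)-g(a_\nu)}{\rho_\nu\mu_\nu},\quad
 P_{i,\nu}^j(c)=\frac{P_i^j(\bar a_\nu+\rho_\nu c)-a_\nu}{\rho_\nu},\quad
 K_{i,\nu}^j(c)=\frac{K_i^j(\bar a_\nu+\rho_\nu c)}{\rho_\nu}.
\]
By Lemma~\ref{lem:lift}, $P_{i,\nu}^j\to\Xi_i^j$ and $K_{i,\nu}^j\to\kappa_i^j$ in $\mc C^1_{\rm loc}(Z_N)$.
On each compact subset of $Z_N$ we have, for large $\nu$,
\begin{equation}\label{eq:scaled}
 \sum_{i,j}\beta_i\nabla G_\nu\big(P_{i,\nu}^j(c)\big)^TK_{i,\nu}^j(c)\geq0 .
\end{equation}

Suppose first that the Taylor series of $g$ at $0$ is not zero, and let $G$ be its lowest homogeneous part, of degree $D\geq3$.
With $a_\nu=0$ and $\mu_\nu=\rho_\nu^{D-1}$ we get $\nabla G_\nu\to\nabla G$ locally uniformly, and \eqref{eq:scaled} gives $\sigma_G\geq0$.
It remains to treat the case that $g$ is flat at $0$.

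\emph{Choice of the scales.}
On a fixed small closed ball around $0$, the function $|\nabla g(w)|/|w|^\nu$ tends to zero at the origin, so it has a positive maximum at some $a_\nu\neq0$.
For any $w$ in the ball with $\nabla g(w)\neq0$, the sequence $(|a_\nu|/|w|)^\nu\leq\max|\nabla g|/|\nabla g(w)|$ is bounded.
There are arbitrarily small such $w$, so $a_\nu\to0$.
Put $\rho_\nu=|a_\nu|/\nu$ and $\mu_\nu=|\nabla g(a_\nu)|$.
Along a subsequence, $a_\nu/|a_\nu|\to\omega$ and $\nabla G_\nu(0)\to\omega'$, with unit vectors $\omega,\omega'$.
By maximality,
\[
 |\nabla G_\nu(\xi)|\leq\left|\frac{a_\nu}{|a_\nu|}+\frac{\xi}{\nu}\right|^\nu\longrightarrow e^{\omega^T\xi}
\]
locally uniformly.
Along a further subsequence, $G_\nu\to G_\infty$ locally uniformly and $\nabla G_\nu\to\nabla G_\infty$ weakly-$*$ in $L^\infty_{\rm loc}$, with $|\nabla G_\infty(\xi)|\leq e^{\omega^T\xi}$ almost everywhere.

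\emph{Passing to the limit.}
Let $\Phi_\nu\to\Phi$ in $\mc C^1_{\rm loc}$, where $\Phi$ is an affine surjection from a Euclidean space onto $\R^d$.
Let $\chi_\nu\to\chi$ uniformly, where these are continuous $\R^d$-valued functions with supports in one compact set.
Then
\begin{equation}\label{eq:weak}
 \int\nabla G_\nu(\Phi_\nu)^T\chi_\nu\longrightarrow\int\nabla G_\infty(\Phi)^T\chi .
\end{equation}
Indeed, complete $\Phi$ by a linear map $\Phi'$ to an affine bijection.
For large $\nu$, $(\Phi_\nu,\Phi')$ is a diffeomorphism on a ball containing the supports.
After this change of variables the test functions converge in $L^1$, with uniformly bounded supports, and the weak-$*$ convergence applies.

Now fix $c$, replace it by $c+\bar\xi$ in \eqref{eq:scaled}, and integrate over $\xi$ against a mollifier $\chi_0\geq0$.
By \eqref{eq:weak}, the smooth function $G=\int G_\infty(\cdot+\xi)\chi_0(\xi)\td\xi$ satisfies $\sigma_G(c)\geq0$.
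It also satisfies the exponential bound.
If $G_\infty$ is not constant, then neither is $G$, for a sufficiently concentrated mollifier.

\emph{The limit is not constant.}
Suppose that $\nabla G_\infty=0$.
Choose $N$ so large that, with $\zeta=e^{2\pi\iu/N}$, the matrix $T=\beta_1(\zeta-1)^{-1}I+A_{11}$ is invertible.
For $v\in\mathbb C^d$, let $c(v)$ be the linear cycle with $\kappa_1^j=\re(\zeta^jv)$, with $\kappa_i^j=0$ for $i>1$, and with $\xi^0$ chosen so that $\Xi_1^0=0$.
Then
\[
 \Xi_1^j(c(v))=\re\big((\zeta^j-1)Tv\big),
\]
which is a surjective function of $v$ for $0<j<N$.
By property 2 of Lemma~\ref{lem:lift}, only the terms with $i=1$ appear in \eqref{eq:scaled}, and $P_{1,\nu}^0(c(v))=0$.
Integrate \eqref{eq:scaled} against a bump function $\chi_1(v)\geq0$ supported where $\beta_1\omega'^T\re v<0$.
By \eqref{eq:weak}, the terms with $j>0$ tend to zero.
The term with $j=0$ tends to $\int\beta_1\omega'^T\re v\,\chi_1(v)\td v<0$, a contradiction.
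\end{proof}

In what follows, $\oint$ denotes integration over $t\in[0,2\pi]$.

\begin{lemma}\label{lem:slow}
With $G$ as in Lemma~\ref{lem:blow}, there are an integer $m\geq3$ and a matrix $C_m\in\R^{d,d}$ such that $F:=C_m^T\nabla G$ is not identically zero and
\begin{equation}\label{eq:slow}
 \oint F(\phi)^T\phi^{(m)}\geq0
\end{equation}
for all $\R^d$-valued trigonometric polynomials $\phi$.
\end{lemma}
\begin{proof}
For small $\Lambda\in\mathbb C^{d,d}$, define $U_i(\Lambda)$ and $\mc R(\Lambda)$ by
\[
 U_i=I+\sum_lA_{il}\Lambda U_l,\qquad \mc R=I+\sum_i\beta_i\Lambda U_i .
\]
These are rational maps with real coefficients, and $\mc R(\Lambda)=I+\Lambda+\frac12\Lambda^2+\mc O(|\Lambda|^3)$ because $\sum_{i,l}\beta_iA_{il}=\frac12I$.
So the equation $\mc R(\Lambda)=e^\lambda I$ has, for small $\lambda$, an analytic solution
\[
 \Lambda(\lambda)=\lambda I+\sum_{l\geq3}C_l\lambda^l,\qquad C_l\in\R^{d,d}.
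\]
For real $\zeta$ near $1$, the function $\Lambda(\log\zeta)$ is the unique small solution of $\mc R(\Lambda)=\zeta I$, and so it is semialgebraic.
If a vector $b\neq0$ satisfied $C_l^Tb=0$ for all $l$, then $\log\zeta=b^T\Lambda(\log\zeta)b/|b|^2$ would be semialgebraic, which is false.
As $G$ is not constant, there is a least $m\geq3$ with $C_m^T\nabla G\not\equiv0$.

Let $\phi=\sum_q\hat\phi_qe^{\iu qt}$.
For large $N$, put $\tau=2\pi/N$ and $\Lambda_q=\Lambda(\iu q\tau)$, and define the real trigonometric polynomials
\[
 \phi_i=\sum_qU_i(\Lambda_q)\hat\phi_qe^{\iu qt},\qquad
 \kappa_i=\sum_q\Lambda_qU_i(\Lambda_q)\hat\phi_qe^{\iu qt}.
\]
They satisfy $\phi_i=\phi+\sum_lA_{il}\kappa_l$ and $\phi(t+\tau)=\phi(t)+\sum_i\beta_i\kappa_i(t)$.
So, for every $t$, the vectors $\xi^0=\phi(t)$ and $\kappa_i^j=\kappa_i(t+j\tau)$ form a linear cycle with $\Xi_i^j=\phi_i(t+j\tau)$.
Integrating $\sigma_G\geq0$ over $t$ gives
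\[
 \sum_i\beta_i\oint\nabla G(\phi_i)^T\kappa_i\geq0,
 \qquad\text{where}\qquad
 \kappa_i=\tau\dot\phi_i+\sum_{l=3}^m\tau^lC_l\phi_i^{(l)}+\mc O(\tau^{m+1}).
\]
The term $\tau\dot\phi_i$ contributes the integral of a derivative, which is zero.
The terms with $l<m$ vanish pointwise, by the choice of $m$.
Divide by $\tau^m$ and let $N\to\infty$.
Since $\phi_i\to\phi$ with all derivatives and $\sum_i\beta_i=1$, we obtain \eqref{eq:slow}.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $m\geq3$, and let a smooth $F:\R^d\to\R^d$ satisfy \eqref{eq:slow}.
If $F$ is a homogeneous polynomial of degree at least two, or if $|F(\xi)|\leq Ce^{\omega^T\xi}$ with $\omega\neq0$, then $F=0$.
\end{lemma}
\begin{proof}
\emph{Odd $m$.}
Time reversal shows that \eqref{eq:slow} holds with equality.
Fix $\xi$ and put $T(a,b;c)=c^TD^2F(\xi)(a,b)$.
Substituting $\xi+\varepsilon\phi$ for $\phi$ and taking the coefficient of $\varepsilon^3$, we get $\oint T(\phi,\phi;\phi^{(m)})=0$.
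This polynomial identity extends to complex $\phi$.
Polarizing it on $ae^{\iu q_1t}$, $be^{\iu q_2t}$, $ce^{\iu q_3t}$ with $q_1+q_2+q_3=0$ gives
\[
 q_1^mT(b,c;a)+q_2^mT(a,c;b)+q_3^mT(a,b;c)=0 .
\]
The frequencies $(1,-1,0)$ show that $T$ is totally symmetric, and then $(1,1,-2)$ gives $(2-2^m)T=0$.
So $F$ is affine, and under either hypothesis $F=0$.

\emph{Even $m$.}
Replace $F$ by $(-1)^{m/2}F$ and put $Lu=(-1)^{m/2}u^{(m)}$.
For $\xi,v\in\R^d$, the function $\gamma(\theta)=v^TF(\xi+\theta v)$ satisfies
\begin{equation}\label{eq:scalar}
 \oint\gamma(u)\,Lu\geq0
\end{equation}
for all scalar trigonometric polynomials $u$.
The choice $u=\theta+\varepsilon\cos t$ shows that $\gamma'\geq0$.
Hence $F$ is a monotone map.
With $c=\cos t$, consider
\[
 u_0=\cos t-\tfrac1{12}\cos3t=\tfrac54c-\tfrac13c^3,\qquad
 Lu_0=3^{m-1}c\,\big(\tfrac34+3^{1-m}-c^2\big).
\]
The function $u_0$ is odd and strictly increasing in $c\in[-1,1]$, and $\frac34+3^{1-m}<1$.
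So there is $u_*\in(0,\max u_0)$ such that $u_0Lu_0\geq0$ where $|u_0|\leq u_*$, and $u_0Lu_0<0$ where $|u_0|>u_*$.

Assume the exponential bound, and let $\omega^Tv>0$.
Then $\gamma(-\infty)=0$, so $\gamma\geq0$.
Inserting $u=\rho(u_0-u_*)$ with $\rho>0$ in \eqref{eq:scalar} gives
\[
 0\leq\int_{\{u_0<u_*\}}\gamma\big(\rho(u_0-u_*)\big)Lu_0+\gamma(0)\int_{\{u_0>u_*\}}Lu_0 .
\]
The first integral tends to zero as $\rho\to\infty$, and the second is negative.
Thus $v^TF(\xi)=\gamma(0)=0$ for all $v$ in an open half-space, and $F=0$.

Finally, let $F$ be homogeneous of degree $D\geq2$.
Take $\xi=0$, so that $\gamma(\theta)=\theta^Dv^TF(v)$.
If $v^TF(v)\neq0$, monotonicity forces $D$ to be odd and $v^TF(v)>0$, and \eqref{eq:scalar} gives $\oint u_0^DLu_0\geq0$.
On the other hand, $(u_0^{D-3}-u_*^{D-3})u_0^3Lu_0\leq0$ pointwise.
The coefficients of $\cos t$ and $\cos3t$ in $u_0^3$ are $\frac{67}{96}$ and $\frac{287}{2304}$, so that, for $m\geq4$,
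\[
 \oint u_0^DLu_0\leq u_*^{D-3}\oint u_0^3Lu_0
 =\pi u_*^{D-3}\Big(\frac{67}{96}-\frac{3^m}{12}\cdot\frac{287}{2304}\Big)<0 .
\]
Hence $v^TF(v)=0$ for all $v$.
By monotonicity,
\[
 0\leq\big(F(v)-F(\varepsilon v')\big)^T(v-\varepsilon v')=-\varepsilon F(v)^Tv'+\mc O(\varepsilon^2)
\]
for all $v'$ and both signs of $\varepsilon$.
Therefore $F=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
If some neighborhood contained no cycle of negative work, Lemmas~\ref{lem:blow} and~\ref{lem:slow} would give a nonzero $F$ that satisfies the hypotheses of Lemma~\ref{lem:rigid}.
\end{proof}

\begin{remark}\label{rem:robust}
A cycle of negative work near $(x^*,0)$ survives $\mc C^1$-small perturbations of $\cH$ and of the scheme, since it can be closed again by adjusting $k_1^{N-1}$.
In particular, the barrier cannot be avoided by letting the maps depend on $h$, if they converge in $\mc C^1$ as $h\to0$ to a scheme satisfying \eqref{eq:order2}.
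\end{remark}

\begin{remark}
Both hypotheses on the scheme matter.
The implicit Euler method has order one and is passive for every convex $\cH$.
For $\cH=x^4/4$, the rule $x_f=x+k$ with the stage $X_1=\big((x+x_f)(x^2+x_f^2)/4\big)^{1/3}$ has an exact power balance, but $X_1$ is not differentiable at the origin.
\end{remark}

\subsection{Multistep schemes}

A \emph{scheme with memory} has an additional internal vector $\mu$.
Its $\mc C^1$ maps $X_i,X_f$ depend on $(x,\mu,k)$, and $\mu$ is updated by a $\mc C^1$ map $Y(x,\mu,k)$.
We require $X_i(x,0,0)=X_f(x,0,0)=x$ and $Y(x,0,0)=0$.
At $(x^*,0,0)$ we require that $\pa_{k_i}X_f=\beta_iI$, that $\pa_\mu X_f=0$, and that $\pa_\mu Y$ has spectral radius less than one.
With all derivatives taken at this point, let
\[
 \mc A_{il}(\zeta)=\pa_{k_l}X_i+\pa_\mu X_i\,(\zeta I-\pa_\mu Y)^{-1}\pa_{k_l}Y .
\]
The second order condition \eqref{eq:order2} becomes $\sum_{i,l}\beta_i\mc A_{il}(1)=\frac12I$.
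For example, BDF2 with consecutive values $a_{j-1},a_j$ has this form in the variables $\mu=a_j-a_{j-1}$ and $x=a_j+\mu/2$:
\[
 X_f=x+k,\qquad X_1=x+\tfrac23k-\tfrac16\mu,\qquad Y=\tfrac13\mu+\tfrac23k,\qquad \mc A_{11}(1)=\tfrac12I .
\]

\begin{theorem}
Let $\cH$ and $x^*$ be as in Theorem~\ref{thm:barrier}.
For a scheme with memory that satisfies the second order condition, every neighborhood of $(x^*,0,0)$ contains a cycle of negative work, closed in both $x$ and $\mu$.
In particular, no storage function $V(x,\mu)$ exists.
\end{theorem}
\begin{proof}
For a linear cycle, let $\mu^j$ be the unique $N$-periodic solution of $\mu^{j+1}=\pa_\mu Y\mu^j+\sum_l\pa_{k_l}Y\,(0,\kappa_l^j)$, and add the $w$-component of $\pa_\mu X_i\,\mu^j$ to $\Xi_i^j$.
In Lemma~\ref{lem:lift}, add the unknown $\mu^0$ and the equation $\mu^N=\mu^0$.
The Jacobian remains block triangular, with the new invertible block $(\pa_\mu Y)^N-I$.

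Lemmas~\ref{lem:blow} and~\ref{lem:slow} use the specific form of $\Xi_i^j$ only on modes proportional to $\zeta^j$ with $|\zeta|=1$.
On such a mode, $A_{il}$ is replaced by the $(w,w)$ block of $\mc A_{il}(\zeta)$, which is rational in $\zeta$, with real coefficients, and regular at $\zeta=1$.
So $T$ is still invertible for large $N$.
The map $\mc R$ is now rational in $(\Lambda,\zeta)$, and equals $I+\Lambda+\frac12\Lambda^2+\mc O(|\Lambda|^3+|\zeta-1||\Lambda|^2)$.
The solution of $\mc R(\Lambda,e^\lambda)=e^\lambda I$ is again $\lambda I+\mc O(\lambda^3)$ and semialgebraic in $e^\lambda$.
The rest of the proof is unchanged.
\end{proof}

\subsection{Closed lossless systems}

The last obstruction involves neither ports nor a definition of supplied energy.

\begin{theorem}\label{thm:cons}
Let $x^*$ be a critical point of the smooth function $\cH$ with $\nabla^2\cH(x^*)\neq0$.
If there is a smooth conservative scheme, then $\cH$ is Morse--Bott at $x^*$.
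\end{theorem}
\begin{proof}
Take the coordinates \eqref{eq:split}, in which now $n-d\geq1$, and assume $\beta_1\neq0$.
Put $k=(v/\beta_1,0,\dots,0)$, and use $(\xi,v)$ with $\xi=X_1(x,k)$ as variables in place of $(x,v)$.
The initial and final states become smooth functions $X_-(\xi,v)$ and $X_+(\xi,v)$, with $X_\pm(\xi,0)=\xi$ and $\pa_vX_+-\pa_vX_-=I$ at $v=0$.
Define
\[
 \Delta_j(\xi;v)=\frac{\textup d^j}{\textup d\varepsilon^j}\Big|_{\varepsilon=0}\Big(\cH(X_+(\xi,\varepsilon v))-\cH(X_-(\xi,\varepsilon v))\Big).
\]
This is a homogeneous polynomial of degree $j$ in $v$, with smooth coefficients.
Since the scheme is conservative, $\Delta_j(\xi;J\nabla\cH(\xi))=0$ for every skew-symmetric $J$.

In the ring of smooth germs in $\xi=(\eta,w)$ at $0$, let $\mc I_1$ be the ideal generated by the first derivatives of $g$.
Let $\mc I$ be generated by the first and second derivatives of $g$ and the components of $\eta$.
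Derivatives of elements of $\mc I_1$ lie in $\mc I$.
Fix $\omega\in\R^d$, and put $\hat v=(0,\omega)$ and $J=Q_{11}(\hat ve_1^T-e_1\hat v^T)$, where $e_1$ is the unit vector of $\eta_1$.
Then
\[
 J\nabla\cH=\eta_1\hat v-Q_{11}(\omega^T\nabla g)\,e_1 ,
\]
so $\eta_1^j\Delta_j(\xi;\hat v)=(\omega^T\nabla g(w))\,f_j(\xi)$ with $f_j$ smooth.
Expand $f_j$ in $\eta_1$ to order $j-1$, with remainder $\eta_1^j\tilde f_j$.
The products of the Taylor coefficients with $\omega^T\nabla g$ must vanish, and therefore
\[
 \Delta_j:=\Delta_j(\,\cdot\,;\hat v)=(\omega^T\nabla g)\tilde f_j\in\mc I_1 .
\]

Write $X_\pm(\xi,\varepsilon\hat v)=\xi+\varepsilon(a\pm\frac12\hat v)+\frac12\varepsilon^2b_\pm+\mc O(\varepsilon^3)$ and $b=b_+-b_-$.
Denoting components by superscripts, the chain rule gives
\begin{align*}
 \Delta_2&=2D^2g(a^w,\omega)+\eta^TQb^\eta+\nabla g^Tb^w,\\
 \Delta_3&\equiv\tfrac14D^3g(\omega,\omega,\omega)+3D^3g(a^w,a^w,\omega)+3(a^\eta)^TQb^\eta\pmod{\mc I}.
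\end{align*}
Differentiating $\Delta_2\in\mc I_1$ with respect to $\eta$ and to $w$ shows that the components of $Qb^\eta$ and of $D^3g(a^w,\omega,\cdot)$ lie in $\mc I$.
As $\Delta_3\in\mc I$, it follows that $D^3g(\omega,\omega,\omega)\in\mc I$ for every $\omega$.
Polarizing and setting $\eta=0$, we find that near $w=0$
\[
 |D^3g|\leq C\big(|Dg|+|D^2g|\big).
\]
Both $Dg$ and $D^2g$ vanish at $0$.
Gronwall's inequality along rays shows that $g=0$ near $0$.
\end{proof}

\begin{remark}
The assumption on the Hessian holds, for instance, for mechanical Hamiltonians with a positive definite kinetic energy.
It cannot be dropped, since the midpoint rule is conservative for $|x|^4$.
\end{remark}

\begin{remark}
Discrete gradient and Petrov--Galerkin methods are in general not schemes in the sense of Definition~\ref{def:scheme}, because they use $J$ separately from $\nabla\cH$.
They are therefore not contradicted by Theorem~\ref{thm:main}.
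However, the class \eqref{eq:ph} also contains the systems $\dot x+r(t,x)=0$ with $\nabla\cH^Tr=0$, where no such factorization is supplied.
Theorem~\ref{thm:cons} restricts every energy-conserving method that treats these systems by a smooth scheme with distinct stage times, however it handles the other coefficients.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{A nonlinear power network}

Take the circuit of \cite{MM19} and let its three storage elements be nonlinear.
With flux $\phi$, charges $q_1,q_2$ and $\cH=\cH_L(\phi)+\cH_1(q_1)+\cH_2(q_2)$, the equations are
\begin{gather*}
 \dot\phi=-R_LI+V_2-V_1,\qquad \dot q_1=I-I_G,\qquad \dot q_2=-I-I_R,\\
 0=-R_GI_G+V_1+E_G,\qquad 0=-R_RI_R+V_2,
\end{gather*}
where $I=\cH_L'(\phi)$, $V_j=\cH_j'(q_j)$, the resistances are positive and $E_G$ is the input.
Consider a Josephson junction, a linear capacitor and a capacitor with a quartic energy:
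\[
 \cH_L=1-\cos\phi,\qquad \cH_1=\tfrac12q_1^2,\qquad \cH_2=\tfrac\theta2q_2^2+\tfrac14q_2^4 .
\]
For $\theta\neq0$, the Hamiltonian is Morse--Bott on the space of $(\phi,q_1,q_2,I_G,I_R)$.

In a computation it suffices to pick, in each step, any chart in which the energy is quadratic, since the proof of \eqref{eq:defect} uses nothing else.
For the junction, $\psi=2\sin(\phi/2)$ gives $\cH_L=\psi^2/2$ away from the maxima, and $\psi=2\cos(\phi/2)$ gives $\cH_L=2-\psi^2/2$ away from the minima.
For $\theta>0$, $\psi=q_2\sqrt{\theta+q_2^2/2}$ gives $\cH_2=\psi^2/2$ globally.
For a storage variable $a$ with chart $\psi$, the one-stage method reads
\[
 \psi(a_1)=\tfrac12\big(\psi(a_0)+\psi(a_f)\big),\qquad h\,\psi'(a_1)\dot a_1=\psi(a_f)-\psi(a_0).
\]
Together with the five circuit equations at the stage, it gives
\[
 \cH(x_f)-\cH(x_0)=h\big(I_GE_G-R_LI^2-R_GI_G^2-R_RI_R^2\big)
\]
exactly, with the true currents at the stage.

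\subsection{The critical parameter}

At $\theta=0$ the second capacitor has the convex energy $q_2^4/4$, which is not Morse--Bott.
For the midpoint rule the failure is visible by hand: the cycle $0\to2\varepsilon\to\varepsilon\to0$ has work
\[
 2\varepsilon\cdot\varepsilon^3-\varepsilon\big(\tfrac32\varepsilon\big)^3-\varepsilon\big(\tfrac12\varepsilon\big)^3=-\tfrac32\varepsilon^4 .
\]
By Theorem~\ref{thm:barrier}, every scheme of order two has such cycles when applied to this capacitor with a free port.
By Remark~\ref{rem:robust}, no family of passive second order schemes for $\theta>0$ has a $\mc C^1$ limit as $\theta\to0$ on a fixed neighborhood of the origin.
The degeneration of the chart $\psi$ at $\theta=0$ is thus not a defect of our construction.

\section{Conclusions and future works}

\subsection{Conclusions}

Among smooth time-independent Hamiltonians, the Morse--Bott functions are precisely those for which a smooth scheme can satisfy the original equations at finitely many stages and also an exact power balance.
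For them, Gauss--Legendre collocation in quadratic charts does so for every pHDAE.
For all others, a $\mc C^1$ scheme cannot combine passivity with order two.
A method for such a Hamiltonian has to give up the unmodified stage equations, the finite number of stages, differentiability, passivity or second order.

\subsection{Future works}

We have not treated time-dependent Hamiltonians or infinite-dimensional states.
It is also open which Hamiltonians admit a passive scheme of order one, and which families of functions, such as an energy together with an entropy or with Casimirs, admit a scheme that is exact for all of them at once.

\end{document}
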